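# The Smoothed Likelihood of the Doctrinal Paradox under an Adaptive Adversary: A Fourth-Root Gap and a Continuum of Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Xia determined the smoothed likelihood of the doctrinal paradox when an adversary fixes the distributions of all $n$ votes in advance. We ask what happens when agents vote one at a time and the adversary sees the earlier votes. We consider any quota rule, any closed and strictly positive set of distributions, and any conclusion that depends on at least two premises. Without adaptivity, the likelihood is then $0$, $\exp(-\Theta(n))$ or $\Theta(1)$.

We prove that adaptivity leaves this classification unchanged for an adversary who seeks the paradox, and adds a polynomial case for an adversary who avoids it. A geometric condition says exactly when the new case occurs. In that case the likelihood lies between $n^{-C}$, for some constant $C$, and $O(n^{-1/4})$. Hence a likelihood that vanishes at all is $O(n^{-1/4})$. This is the only restriction on the exponent: for every real $\alpha\ge 1/4$, the rate $\Theta(n^{-\alpha})$ occurs under the majority rule, with one fixed five-premise conclusion and at most eight distributions.

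## 1 Introduction

A group that votes separately on logically related propositions can contradict itself, even though none of its members does. This is the *doctrinal paradox* [11].

**Example 1 (Doctrinal paradox).** A committee should fund a project if and only if it is both feasible and useful. Each member follows this doctrine, but the majority does not.

| | Feasible | Useful | Fund |
|---|---|---|---|
| Agent 1 | Y | N | N |
| Agent 2 | N | Y | N |
| Agent 3 | Y | Y | Y |
| Majority | Y | Y | N |

Liu and Xia [13] studied the probability of this event in the smoothed framework of Xia [16]. An adversary assigns to each agent a distribution, or *type*, from a set $\Pi$, and the votes are drawn independently. A max-adversary tries to cause the paradox, and a min-adversary tries to prevent it. Their strongest negative conclusion is that, in some instances, even the min-adversary faces the paradox with constant probability.

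The min-adversary can be viewed as a chair who composes a panel in order to obtain a coherent verdict. Such a chair need not appoint everyone at once. She can collect some votes, look at the tally, and then decide whom to consult next.

***How unlikely can the doctrinal paradox be made by an adversary who sees the running tally?***

**Our Model.** A *strategy* selects the distribution of vote $t$ from $\Pi$ as a function of votes $1,\dots,t-1$. The adversary cannot alter or discard a vote, and $n$ is fixed. We define

$$
\mathrm{ADP}^{\max}(n)=\sup_{\text{strategies}}\Pr(\text{paradox}),\qquad
\mathrm{ADP}^{\min}(n)=\inf_{\text{strategies}}\Pr(\text{paradox}).
$$

Restricting to *oblivious* strategies, which ignore the earlier votes, gives the quantities $\mathrm{DP}^{\max}(n)$ and $\mathrm{DP}^{\min}(n)$ of [13].

As in [13], we use a quota rule and assume that $\Pi$ is closed and strictly positive. We also assume that the conclusion depends on at least two premises; otherwise the paradox is determined by a single vote count. Under these assumptions the oblivious likelihoods have no polynomial case.

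**Our Contributions.** The first result classifies the adaptive likelihoods.

**Theorem 1 (Informal).** *Under the assumptions above, $\mathrm{ADP}^{\max}(n)$ falls in the same case as $\mathrm{DP}^{\max}(n)$. The likelihood $\mathrm{ADP}^{\min}(n)$ is $0$, or $\exp(-\Theta(n))$, or between $n^{-C}$ and $O(n^{-1/4})$, or $\Theta(1)$, with an explicit condition for each case.*

In the third case every oblivious strategy fails with constant probability, yet two looks at the tally reduce the probability to $O(n^{-1/4})$. The second result identifies the possible exponents.

**Theorem 2 (Informal).** *For every real $\alpha\ge1/4$, some instance with the majority rule, five premises and at most eight types has $\mathrm{ADP}^{\min}(n)=\Theta(n^{-\alpha})$.*

Together, the theorems show that the set of positive exponents is exactly $[1/4,\infty)$. We do not compute the exponent of every instance in the polynomial case, or prove that it always exists.

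**Proof techniques.** The tally is a drift chosen by the adversary plus a martingale. We show that a local covering condition decides whether the drift can repair the martingale. The condition reduces to a polyhedral one even when $\Pi$ is curved. A typical repair then takes $O(\sqrt n)$ votes, and these votes add noise of order $n^{1/4}$. The larger exponents in Theorem 2 arise because the adversary also controls correlations between premises, and hence the variance of the martingale.

**Related Work and Discussions.** List [12] studied the probability of the paradox under certain i.i.d. distributions. The characterization in [13] rests on a theorem of Xia [17] on unions of polyhedra, in which all polynomial exponents are integer multiples of $1/2$. These results assume independent noise, as do those of Flanigan, Halpern and Psomas [5]. Xia [18] allows a second adversary to modify votes after they are drawn, which ours cannot do.

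Adaptive smoothed adversaries have been studied for online algorithms [7]. For finite $\Pi$, our vote sequences are generalized Santha–Vazirani sources [3, 15]. Blackwell approachability [4] also concerns steering a vector sum, but it tolerates an error of $o(n)$, whereas our outcome depends on exact signs.

The closest technical work concerns controlled martingales. Gurel-Gurevich, Peres and Zeitouni [6] and Armstrong and Zeitouni [2] showed that controlling the variance changes the exponent of the probability of ending near the origin. Such anomalous exponents come from self-similar solutions of nonlinear parabolic equations [1, 10]. Our Lemma 7 is the one-dimensional self-similar solution of the Barenblatt equation studied in [10], and Lemma 8 adapts the test-function method of [1, 2]. We include their proofs because we need prescribed exponents and windows of growing width. To our knowledge, the covering criterion, the fourth-root gap and the resulting range of exponents are new.

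## 2 Preliminaries

**Votes and Quota Rules.** There are $p$ premises and one conclusion, and we put $d=p+1$. A vote is a vector $\omega\in\{0,1\}^p$. Its conclusion is $f(\omega)$, where $f:\{0,1\}^p\to\{0,1\}$ is the *logical connection*. A quota rule has thresholds $q\in[0,1]^d$ and a tie-breaking bit for each proposition. The majority rule has all thresholds equal to $1/2$. Let

$$X(\omega)=(\omega,f(\omega))-q\in\mathbb R^d .$$

The *tally* $S_t$ is the sum of $X$ over the first $t$ votes. The *outcome* $a\in\{0,1\}^d$ has $a_i=1$ if $S_n(i)>0$ and $a_i=0$ if $S_n(i)<0$, with ties resolved by the tie-breaking bits. It is *consistent* if $a_d=f(a_1,\dots,a_p)$, and is a *paradox* otherwise. We write $\sigma_a=(2a_i-1)_{i\le d}$ for its sign vector and $|\cdot|$ for the Euclidean norm.

**Strategies.** The set $\Pi$ is nonempty. It is *strictly positive* if there is $\epsilon>0$ with $\pi(\omega)\ge\epsilon$ for all $\pi\in\Pi$ and all $\omega$. By randomizing, the adversary can use any distribution in the convex hull $\mathrm{CH}(\Pi)$. This does not change the optimal values, because at each history the objective is linear in the chosen distribution.

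The set of available *drifts* is the compact convex set

$$K=\{\mathbb E_\pi X:\pi\in \mathrm{CH}(\Pi)\}.$$

For each $z\in K$, fix $\pi_z\in\mathrm{CH}(\Pi)$ with drift $z$. Under any strategy we have $S_t=A_t+M_t$, where $A_t\in tK$ is the sum of the chosen drifts and $M_t$ is a martingale with increments of norm at most $\sqrt d$.

**Refinements.** Following [13], an outcome $a$ is a *refinement* of $z$ if $\sigma_a(i)z_i\ge0$ for all $i$. Thus $a$ follows the signs of $z$ and is arbitrary on the set $T(z)=\{i:z_i=0\}$ of *tied* propositions. Let $\mathcal R(z)$ be the set of consistent refinements of $z$.

## 3 Characterization of the Adaptive Likelihood

**Intuition.** Consider the min-adversary.

**Case 1.** If no profile is a paradox, there is nothing to avoid.

**Case 2.** If some drift has only consistent refinements, she uses it throughout and fails only on a large deviation.

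**Case 3.** Otherwise, she may hold a drift $z$ that keeps some propositions nearly tied, observe the random error, and correct it near the end. This works if every error has an available correction.

**Case 4.** If every drift has errors that cannot be corrected, the paradox should have constant probability.

The next definition makes corrections precise. For $z\in K$ and an outcome $a$, let

$$
C_z=\{t(y-z):t\ge0,\ y\in K\},\qquad
O_{a,z}=\{x\in\mathbb R^d:\sigma_a(i)x_i\ge0\text{ for all }i\in T(z)\}.
$$

**Definition 1 (Conditions).**

- $\kappa_1$: no profile of $n$ votes is a paradox.
- $\kappa_2$: for every $z\in K$, all refinements of $z$ are consistent.
- $\kappa_3$: for some $z\in K$, all refinements of $z$ are consistent.
- $\kappa_5$: for some $z\in K$, we have $\bigcup_{a\in\mathcal R(z)}(O_{a,z}-C_z)=\mathbb R^d$.

The new condition is $\kappa_5$. It says that every error $x$ can be moved, along a direction in $C_z$, into the closed region of a consistent refinement of $z$.

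For large $n$, the first three conditions agree with those of [13]. That paper counts only refinements realized by a profile, and Lemma 4 shows that here all of them are. Its condition $\kappa_4$ requires the conclusion to depend on a single premise, so it never holds in our setting.

**Example 2 (Conditions).** Let $p=3$, let $f(\omega)=1$ exactly when $\omega_1=\omega_2=\omega_3$, and use the majority rule. Let $\Pi=\{\pi^+,\pi^-\}$, where

| $\omega$ | 111 | 011 | 000 | 100 | each other vote |
|---|---|---|---|---|---|
| $\pi^+$ | 0.35 | 0.15 | 0.25 | 0.05 | 0.05 |
| $\pi^-$ | 0.25 | 0.05 | 0.35 | 0.15 | 0.05 |

Then $K=\{(0,t,t,0.1):|t|\le0.1\}$. The first premise is always tied, so $\kappa_3$ is false. At $z=(0,0,0,0.1)$, the cone $C_z$ is the line spanned by $(0,1,1,0)$. Moving along this line can give $x_2$ and $x_3$ the sign of $x_1$, so $\kappa_5$ is true.

**Theorem 1 (Adaptive Likelihood of the Doctrinal Paradox).** *Fix a logical connection that depends on at least two premises, a quota rule, and a closed and strictly positive set $\Pi$. There is a constant $C$ such that, for all sufficiently large $n$,*

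$$
\mathrm{ADP}^{\max}(n)=\begin{cases}
0&\text{if }\kappa_1\text{ holds},\\
\exp(-\Theta(n))&\text{otherwise, if }\kappa_2\text{ holds},\\
\Theta(1)&\text{otherwise},
\end{cases}
$$

$$
\mathrm{ADP}^{\min}(n)=\begin{cases}
0&\text{if }\kappa_1\text{ holds},\\
\exp(-\Theta(n))&\text{otherwise, if }\kappa_3\text{ holds},\\
\Omega(n^{-C})\text{ and }O(n^{-1/4})&\text{otherwise, if }\kappa_5\text{ holds},\\
\Theta(1)&\text{otherwise}.
\end{cases}
$$

*The bound $O(n^{-1/4})$ is achieved by a randomized strategy that looks at the tally at most twice. In the last two cases, $\mathrm{DP}^{\min}(n)=\Theta(1)$.*

Like the polynomial case of [13], the third case is a boundary phenomenon: it requires a drift in $K$ with a tied proposition. Unlike that case, it has no single exponent.

**Theorem 2 (Every Exponent from $1/4$ Occurs).** *Let $p=5$ and*

$$f(\omega)=\omega_5\vee[\omega_1=\omega_2=\omega_3=\omega_4].$$

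*Use the majority rule with any tie-breaking. For every real $\alpha\ge1/4$, there is a strictly positive set $\Pi$ of at most eight distributions such that*

$$\mathrm{ADP}^{\min}(n)=\Theta(n^{-\alpha})\qquad\text{and}\qquad \mathrm{DP}^{\min}(n)=\Theta(1).$$

### 3.1 Applications of Theorem 1

Two types already attain the slowest vanishing rate.

**Example 3 ($\Theta(n^{-1/4})$ case).** In Example 2 we have $\mathrm{ADP}^{\min}(n)=\Theta(n^{-1/4})$. The upper bound follows from Theorem 1.

For the lower bound, put $Y_t=S_t(2)+S_t(3)$ and $U_t=S_t(2)-S_t(3)$. The pair $(\omega_1,\omega_2-\omega_3)$ has the same law under both types, and its coordinates are independent. Hence $S_t(1)$ and $U_t$ are independent symmetric random walks under every strategy. Let $h=\lfloor\sqrt n/2\rfloor$. With probability $\Omega(\sqrt{h/n})=\Omega(n^{-1/4})$, both $|U_n|\ge\sqrt n$ and $|S_{n-h}(1)|\le\sqrt h$ hold.

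Suppose on this event that $Y_{n-h}\ge0$. Then $Y_n+|U_n|>0$, so premise 2 or premise 3 is accepted. With constant conditional probability, the last $h$ votes cause premise 1 to be rejected. The case $Y_{n-h}<0$ is symmetric. The conclusion is accepted except with exponentially small probability, so the bound follows.

The next corollary shows that adaptivity can help for every logical connection, although this depends on the quotas.

**Corollary 3.**

*(a) For every $f$ that depends on at least two premises, there are a quota rule and a strictly positive set of two types with $\mathrm{DP}^{\min}(n)=\Theta(1)$ and $\mathrm{ADP}^{\min}(n)=O(n^{-1/4})$. If $f$ equals $1$ on exactly half of its inputs, the rule can be majority.*

*(b) If $f$ is the conjunction or disjunction of $p\ge2$ premises and all quotas are equal, the polynomial case of Theorem 1 never occurs.*

*Proof.* (a) Take $q=(1/2,\dots,1/2,\mathbb Ef)$, so that the uniform distribution has drift $0$. Formula (1) in Appendix A gives two strictly positive types with drifts $(0,\dots,0,\pm b)$ for a small $b>0$. All premises are tied throughout $K$ and $f$ is not constant, so $\kappa_3$ fails. The cone $C_0$ is the conclusion axis, so $\kappa_5$ holds.

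(b) By symmetry, consider the conjunction. Strict positivity gives $z_d<z_i$ for all $z\in K$ and $i\le p$. If $z_d>0$, or if $z_i<0$ for some premise $i$, all refinements of $z$ are consistent. So if $\kappa_3$ fails, $K$ lies in the closed orthant of the inconsistent outcome $a^*=(1,\dots,1,0)$.

Take $x=\sigma_{a^*}$ and any $z\in K$. Every point of $x+C_z$ has strictly the signs of $a^*$ on $T(z)$, and every refinement of $z$ agrees with $a^*$ outside $T(z)$. Hence $\kappa_5$ fails. ∎

### 3.2 Proof Sketch of Theorems 1 and 2

For Theorem 1, we first show that no strategy can keep the martingale out of a ball at its natural scale. Applying this at $O(\log n)$ successive scales gives the lower bound $n^{-C}$. We then prove a steering lemma: under $\kappa_5$, an error $x$ can be corrected with $O(|x|)$ votes, leaving a margin proportional to the distance from $x$ to finitely many hyperplanes. The correction is likely to fail only when that distance is $O(n^{1/4})$, which has probability $O(n^{-1/4})$. When $\kappa_5$ fails, compactness gives a constant lower bound. The full proof is in Appendix A.

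For Theorem 2, we replace the first premise in Example 2 by two premises. The sum of their tallies has zero drift, but the adversary can choose between two variances for its increments. For any $\beta\ge1/2$, a suitable ratio of variances makes the least probability of ending in a window of width of order $\sqrt h$ scale as $(h/n)^\beta$. The adversary must still commit to an outcome with $h\asymp\sqrt n$ votes remaining, which gives $n^{-\beta/2}$. The full proof is in Appendix B.

## 4 Conclusions and Future Work

Seeing the running tally can turn a constant likelihood of paradox into a vanishing one. Under the assumptions of Theorem 1, we have determined when this happens and which exponents can result. The proof of that theorem uses the form of the votes only in Lemma 4. It therefore also applies to any agenda whose consistent judgement vectors affinely span $\mathbb R^d$, including the pairwise comparisons of Condorcet's paradox.

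Several questions remain. Does $-\log\mathrm{ADP}^{\min}(n)/\log n$ converge for every instance in the polynomial case, and can its limit be computed? Which exponents occur with only two premises? Does a gap survive without strict positivity?

## Appendix A: Proof of Theorem 1

Positive constants $c,C$ may change from line to line. They may depend on the instance, but not on $n$ or on the strategy.

### Step 1: Noise cannot be removed

**Lemma 4.** *There is $\lambda>0$ such that the covariance matrix of $X$ satisfies $\Sigma_\pi\succeq\lambda I$ for all $\pi\in\mathrm{CH}(\Pi)$. Moreover, for every $z\in K$, outcome $a$ and integer $\ell\ge1$, some sequence of $\ell$ votes has a tally within $2^p$ of $\ell(z+(\lambda/d)\sigma_a)$ in every coordinate.*

*Proof.* If the points $X(\omega)$ lay in an affine hyperplane, $f$ would be a real affine function on the cube. Such a function takes at least three values when it depends on two variables. So the covariance under the uniform distribution is positive definite. Strict positivity gives

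$$\operatorname{Var}_\pi\langle u,X\rangle\ge\epsilon 2^p\operatorname{Var}_{\rm unif}\langle u,X\rangle$$

for every $u$, which proves the first claim.

If $\pi$ has drift $z$, its covariance is at least $\lambda I$, and $|b|\le\lambda/\sqrt d$, then

$$\pi^b(\omega)=\pi(\omega)\bigl(1+\langle\Sigma_\pi^{-1}b,\,X(\omega)-z\rangle\bigr)\tag{1}$$

is a probability distribution with drift $z+b$. Take $b=(\lambda/d)\sigma_a$, and round the numbers $\ell\pi^b(\omega)$ up or down to integers with sum $\ell$. Each coordinate of the tally changes by at most $2^p$. ∎

The next lemma is a standard change of measure.

**Lemma 5.** *For all $B,\lambda,\Gamma,\rho>0$ there are $c>0$ and $N_0$ with the following property. Let $M$ be a vector martingale on a finite probability space, with $M_0=0$, increments of norm at most $B$, and conditional covariances at least $\lambda I$. If $N\ge N_0$ and $|w|\le\Gamma\sqrt N$, then*

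$$\Pr\bigl(|M_N-w|\le\rho\sqrt N\bigr)\ge c .$$

*Proof.* Let $\theta=\min\{1/2,\rho^2/(4B^2)\}$ and $h=\lceil\theta N\rceil$, so that $h\le2\theta N$ for large $N$. By Chebyshev's inequality, $|M_{N-h}|\le2B\sqrt N$ with probability at least $3/4$. Condition on such a history and put $b=(w-M_{N-h})/h$. For large $N$ we have $|b|\le\lambda/B$.

Write $\Delta_t$ for the increments and $\Sigma_t$ for their conditional covariances. Define a probability measure $Q$ by the density

$$Z=\prod_{t=N-h+1}^N\bigl(1+\langle\Sigma_t^{-1}b,\Delta_t\rangle\bigr).$$

Under $Q$, each remaining increment has conditional mean $b$. Hence $\mathbb E_Q|M_N-w|^2\le B^2h\le\rho^2N/2$, and the event $E$ in the lemma has $Q(E)\ge1/2$. Also,

$$\mathbb EZ^2\le(1+|b|^2/\lambda)^h\le\exp\bigl((\Gamma+2B)^2/(\lambda\theta)\bigr).$$

By Cauchy–Schwarz, the conditional probability of $E$ is at least $Q(E)^2/\mathbb EZ^2$. ∎

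By Lemma 4, this lemma applies to the martingale part of the tally under every strategy, and also after conditioning on any history.

### Step 2: The exponential cases, the max-adversary, and the oblivious bound

The case $\kappa_1$ is immediate. If $\kappa_1$ fails, every strategy produces a fixed paradoxical profile with probability at least $\epsilon^n$.

Let $\mathcal B$ be the union of the closed orthants of the inconsistent outcomes. A paradox implies $S_n\in\mathcal B$. A drift has only consistent refinements exactly when it lies outside $\mathcal B$.

Under $\kappa_2$, the compact set $K$ has positive distance from $\mathcal B$. A paradox then requires $|M_n|\ge cn$, which has probability $\exp(-\Omega(n))$ by the Azuma–Hoeffding inequality [9]. Under $\kappa_3$, the same argument applies to the strategy that always uses $\pi_z$ for a fixed $z\notin\mathcal B$.

Now suppose that the drifts are fixed in advance and that $A_n/n$ has an inconsistent refinement $a$. Lemma 5, with $w=\sqrt n\,\sigma_a$ and $\rho=1/2$, shows that the outcome is $a$ with constant probability. If $\kappa_2$ fails, this applies to some constant choice $\pi_z$, which proves the last case for the max-adversary. If $\kappa_3$ fails, it applies to every oblivious strategy, so $\mathrm{DP}^{\min}(n)=\Theta(1)$.

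### Step 3: If $\kappa_3$ fails, the likelihood is at least $n^{-C}$

Fix a strategy. Let $\ell$ be a constant integer that is large enough for the applications of Lemma 5 below and satisfies $\ell\lambda/d>2^p+\sqrt\ell$. Let $k^*$ be the largest integer with $2^{k^*}\ell\le n/2$. For $0\le k\le k^*$, define

$$t_k=n-2^k\ell,\qquad E_k=\bigl\{|M_{t_k}|\le\sqrt{2^k\ell}\bigr\}.$$

Lemma 5 with $w=0$ and $\rho=1/2$ gives $\Pr(E_{k^*})\ge c$. Given any history up to time $t_{k+1}$ in $E_{k+1}$, apply the lemma with $N=2^k\ell$, $w=-M_{t_{k+1}}$, $\Gamma=\sqrt2$ and $\rho=1$. It shows that $E_k$ has conditional probability at least $c$. Thus $\Pr(E_0)\ge c^{k^*+1}\ge n^{-C}$.

Fix a history in $E_0$. The drift $z=A_{n-\ell}/(n-\ell)\in K$ has an inconsistent refinement $a$. With probability at least $\epsilon^\ell$, the last $\ell$ votes are those supplied by Lemma 4. Then $S_n$ is within $2^p+\sqrt\ell$ of $nz+(\ell\lambda/d)\sigma_a$ in every coordinate, so the outcome is $a$.

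### Step 4: The steering lemma

We use Hoffman's bound [8]. For every real matrix $P$ there is a constant $H$ such that, whenever $\{y:Py\le b\}$ is nonempty, its distance from any point $x$ is at most $H|(Px-b)_+|$.

**Lemma 6.** *Suppose that $z\in K$ and that $\bigcup_{a\in\mathcal R(z)}(O_{a,z}-C_z)$ is dense in $\mathbb R^d$. Then there are $\Lambda\ge1$ and a nonempty finite set $\mathcal U$ of unit vectors with the following property. Put $\delta(x)=\min_{u\in\mathcal U}|\langle u,x\rangle|$. For every $x\in\mathbb R^d$ and every positive $h\ge\Lambda|x|$, there are $y\in K$ and $a\in\mathcal R(z)$ such that*

$$x+h(y-z)\in\frac{\delta(x)}{\sqrt d}\,\sigma_a+O_{a,z}.\tag{2}$$

*In particular, $\kappa_5$ holds.*

*Proof.* Write $O_a=O_{a,z}$ and $L=\operatorname{span}C_z$, and let $\operatorname{ri}C_z$ be the interior of $C_z$ within $L$. Call $a\in\mathcal R(z)$ *useful* if $O_a$ meets $\operatorname{ri}C_z$.

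*Covering.* We claim that the polyhedral cones $O_a+L$, for useful $a$, cover $\mathbb R^d$. Fix $x\in\mathbb R^d$ and $v\in\operatorname{ri}C_z$. Since $\mathcal R(z)$ is finite, there is $a\in\mathcal R(z)$ such that $x+jv$ lies in the closure of $O_a-C_z$ for infinitely many positive integers $j$. The cone $O_a+L$ is closed and contains $O_a-C_z$, so $x\in O_a+L$.

Dividing by $j$ shows that $v$ also lies in the closure of $O_a-C_z$. Choose $o_k\in O_a$ and $c_k\in C_z$ with $o_k-c_k\to v$. Then $\operatorname{dist}(o_k,L)\to0$, and Hoffman's bound gives $o_k'\in O_a\cap L$ with $|o_k'-o_k|\to0$. The vectors $o_k'-c_k$ lie in $L$ and tend to $v$, so they eventually lie in $\operatorname{ri}C_z$. Since $\operatorname{ri}C_z+C_z\subseteq\operatorname{ri}C_z$, so do the vectors $o_k'$. Thus $a$ is useful, which proves the claim.

*Cost of a correction.* Let $B_L$ be the closed unit ball of $L$. For each useful $a$, choose $w_a\in O_a\cap\operatorname{ri}C_z$. Scale it so that $w_a+B_L$ lies in a polytope contained in $C_z$. The convex sets $\tau(K-z)$ increase with $\tau$ and have union $C_z$. So one of them contains the vertices of all these polytopes. For this $\tau$,

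$$e+|e|\,w_a\in\tau|e|\,(K-z)\qquad\text{for all }e\in L\text{ and all useful }a.\tag{3}$$

*Margin.* Describe each cone $O_a+L$ by finitely many inequalities $\langle u,\cdot\rangle\ge0$ with $|u|=1$. Let $\mathcal U$ be a nonempty finite set of unit vectors containing all these $u$.

Given $x$, choose a useful $a$ with $x\in O_a+L$, and put $x'=x-\delta(x)\sigma_a/\sqrt d$. Each inequality defining $O_a+L$ has slack at least $\delta(x)=|x-x'|$ at $x$. Hence $x'\in O_a+L$. Also $|x'|\le2|x|$.

The linear system $\{e\in L,\ x'+e\in O_a\}$ is therefore feasible. By Hoffman's bound it has a solution with $|e|\le H'|x|$, where $H'$ does not depend on $x$. Let $\Lambda=\max\{1,\tau H'\}$. If $h\ge\Lambda|x|$, then (3) gives $y\in K$ with $h(y-z)=e+|e|w_a$. Since $x'+e+|e|w_a\in O_a$, we obtain (2). ∎

### Step 5: If $\kappa_5$ holds, two looks give $O(n^{-1/4})$

Take $z$ as in $\kappa_5$, and take $\Lambda$ and $\mathcal U$ from Lemma 6. Let $Z_t$ be a random walk whose increments are distributed as $X-z$ under $\pi_z$. While the adversary uses $\pi_z$, we identify $S_t-tz$ with $Z_t$. Put

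$$t_0=n-\lceil n^{3/4}\rceil,\qquad h_j=\lceil\Lambda(j+2)\sqrt n\rceil .$$

The strategy is as follows.

1. Use $\pi_z$ until time $t_0$. Compute $J=\lfloor|Z_{t_0}|/\sqrt n\rfloor$ and $h=h_J$. Give up if $h>n-t_0$.
2. Continue with $\pi_z$ until time $n-h$, and observe $x=Z_{n-h}$. Give up if $|x|>(J+2)\sqrt n$.
3. Choose $y$ and $a$ satisfying (2), and use $\pi_y$ for the last $h$ votes.

Giving up requires either $|Z_{t_0}|\ge cn^{3/4}$ or $\max_{t_0\le t\le n}|Z_t-Z_{t_0}|>\sqrt n$. By Hoeffding's inequality, this has probability $\exp(-\Omega(n^{1/4}))$.

Otherwise $|S_n-nz|=O(n^{3/4})$, so for large $n$ the outcome agrees with $a$ outside $T(z)$. On $T(z)$, relation (2) gives a margin of $\delta(x)/\sqrt d$ against the noise of the last $h$ votes. The conditional probability of a paradox is therefore at most $2d\exp(-2\delta(x)^2/(dh))$. It remains to bound

$$
\sum_{u\in\mathcal U}\ \sum_{j:\,h_j\le n-t_0}\mathbb E\left[\mathbf 1_{\{J=j\}}\exp\left(-\frac{2\langle u,Z_{n-h_j}\rangle^2}{d\,h_j}\right)\right].\tag{4}
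$$

Split the first $t_0$ increments into two halves, with sums $Z'$ and $Z''$. If $J=j$, one of these sums has norm at least $j\sqrt n/2$. For either half, this event has probability at most $Ce^{-cj^2}$.

Suppose it holds for $Z'$, and condition on all increments outside $Z''$. By Lemma 4 and the Berry–Esseen theorem, $\langle u,Z''\rangle$ lies in any given unit interval with probability at most $C/\sqrt n$. Summing over unit intervals bounds the conditional expectation of the exponential in (4) by $C\sqrt{h_j/n}$. The other half is symmetric. Hence (4) is at most

$$C\sum_{j\ge0}e^{-cj^2}\sqrt{h_j/n}=O(n^{-1/4}).$$

### Step 6: If $\kappa_5$ fails, the likelihood is constant

By Lemma 6, for each $z\in K$ there is a closed ball $V_z$ of positive radius that is disjoint from $\bigcup_{a\in\mathcal R(z)}(O_{a,z}-C_z)$. Let $\gamma_z$ be the minimum of $1$ and the nonzero values $|z_i|$. By compactness, there is a finite set $F\subseteq K$ such that the open balls of radius $\gamma_z/2$ around the points $z\in F$ cover $K$.

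Choose $\eta\in(0,1/2)$ with $2\eta\operatorname{diam}K\le\min_{z\in F}\gamma_z/4$, and let $t=n-\lceil\eta n\rceil$. Fix any strategy. With probability at least $3/4$ we have $|M_t|\le2\sqrt{dn}$. Condition on such a history, and choose $z\in F$ with $|A_t/t-z|<\gamma_z/2$. Whatever the adversary does afterwards, $|A_n/n-z|<3\gamma_z/4$.

By Lemma 5, $M_n\in\sqrt n\,V_z$ with conditional probability at least $c$. The constant is uniform because $F$ is finite. On this event, $|S_n/n-z|<\gamma_z$ for large $n$. So the outcome $a$ is a refinement of $z$, and

$$M_n=(S_n-nz)-(A_n-nz)\in O_{a,z}-C_z .$$

The set on the right is a cone, and it meets $V_z$. Hence $a\notin\mathcal R(z)$, which means that $a$ is inconsistent. This completes the proof of Theorem 1. ∎

## Appendix B: Proof of Theorem 2

Put $\beta=2\alpha\ge1/2$. Constants in this appendix depend only on $\beta$.

### Step 1: Choosing two variances

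**Lemma 7.** *There are numbers $0<v_-\le v_+=1/2$ and $\xi>0$, and an even $C^2$ function $\varphi$ with $0<\varphi\le\varphi(0)=1$, such that:*

*(i) For $v\in\{v_-,v_+\}$ we have $v\varphi''(y)+y\varphi'(y)+2\beta\varphi(y)\ge0$. Equality holds for $v=v^*(y)$, where $v^*(y)=v_+$ if $|y|\le\xi$ and $v^*(y)=v_-$ otherwise.*

*(ii) The restrictions of $\varphi$ to $[-\xi,\xi]$ and $[\xi,\infty)$ are smooth. The function $\varphi$ and its first three derivatives decay faster than every power of $|y|$.*

*Proof.* The parabolic cylinder function $\mathcal D_\nu$ has the following standard properties [14]:

- it solves $u''+(\nu+\frac12-\frac{y^2}4)u=0$;
- $\mathcal D_\nu(y)\sim y^\nu e^{-y^2/4}$ as $y\to+\infty$;
- $(e^{-y^2/4}\mathcal D_\nu)'=-e^{-y^2/4}\mathcal D_{\nu+1}$.

Consider two solutions of $g''+yg'+2\beta g=0$. The first is the even solution $g_1$ with $g_1(0)=1$. The second is $g_2=e^{-y^2/4}\mathcal D_{2\beta-1}$. Note that $g_1''(0)<0$ and that $g_2''(y)>0$ for large $y$. We claim that $g_1''$ has a first positive zero $\xi_1\le1$ and that $g_2''$ has a last zero $\xi_2\ge1$.

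For $\beta=1/2$, both solutions equal $e^{-y^2/2}$, so $\xi_1=\xi_2=1$. Let $\beta>1/2$. The function $u=e^{y^2/4}g_i''$ solves $u''+(2\beta+\frac32-\frac{y^2}4)u=0$. With $u_0=(y^2-1)e^{-y^2/4}$, we get

$$(uu_0'-u'u_0)'=(2\beta-1)uu_0 .$$

For $i=1$, if $u<0$ on $[0,1)$, integration over $[0,1]$ gives $u(1)u_0'(1)>0$. For $i=2$, if $u>0$ on $(1,\infty)$, integration over $[1,\infty)$ gives $-u(1)u_0'(1)>0$. Both are impossible because $u_0'(1)>0$. This proves the claim.

On $[0,\xi_1]$ the function $g_1$ is concave and decreasing. It is positive there, since $2\beta g_1(\xi_1)=-\xi_1g_1'(\xi_1)>0$. On $[\xi_2,\infty)$ the function $g_2$ is strictly convex and tends to $0$, so it is positive and decreasing. Set

$$v_+=\tfrac12,\qquad v_-=\tfrac12(\xi_1/\xi_2)^2,\qquad \xi=\xi_1\sqrt{v_+}=\xi_2\sqrt{v_-},$$

and define

$$
\varphi(y)=\begin{cases}g_1(y/\sqrt{v_+}),&|y|\le\xi,\\[1mm]
\dfrac{g_1(\xi_1)}{g_2(\xi_2)}\,g_2(|y|/\sqrt{v_-}),&|y|>\xi.\end{cases}
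$$

Each piece satisfies the equality in (i). At $\xi$ the two values agree and both second derivatives vanish. The equations then force both first derivatives to equal $-2\beta\varphi(\xi)/\xi$, so $\varphi$ is $C^2$. The inequality in (i) holds because $\varphi''\le0$ on $[-\xi,\xi]$ and $\varphi''\ge0$ outside. Property (ii) follows from the listed facts about $\mathcal D_\nu$. ∎

### Step 2: A walk with controlled variance

A *controlled walk* is an adapted process $W$ with $W_0=0$ that moves as follows. Given the past, its next increment is $+1$ or $-1$ with probability $v/2$ each, and is $0$ otherwise. Here $v\in\{v_-,v_+\}$ may depend on the past. Let $\psi(y)=(1+y^2)^{-(\beta+3)}$.

**Lemma 8.** *There are constants $R$ and $C$ such that the following hold for every sufficiently large real $s_0$ and every integer $N\ge1$.*

*(a) Every controlled walk satisfies*

$$\Pr\bigl(|W_N|\le R\sqrt{s_0}\bigr)\ge\frac12\left(\frac{s_0}{N+s_0}\right)^{\beta}.$$

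*(b) If the step after time $t$ uses $v=v^*(W_t/\sqrt{N-t+s_0})$, then for every integer $0\le h\le N$,*

$$\mathbb E\,\psi\!\left(\frac{W_{N-h}}{\sqrt{h+s_0}}\right)\le C\left(\frac{h+s_0}{s_0}\right)^{1/2}\left(\frac{h+s_0}{N}\right)^{\beta}.$$

*Proof.* Write $y=x/\sqrt s$ and $\mathcal L_v=\partial_s-\frac v2\partial_x^2$. Define

$$\Phi(x,s)=s^{-\beta}\varphi(y),\qquad\Psi(x,s)=s^{-\beta-1/2}\psi(y).$$

Lemma 7 gives $\mathcal L_v\Phi\le0$, with equality for $v=v^*(y)$. Direct differentiation gives

$$
\mathcal L_v\Psi=s^{-\beta-3/2}\psi(y)\left[(\beta+3)\frac{y^2}{1+y^2}-\beta-\frac12-\frac{v\psi''(y)}{2\psi(y)}\right].
$$

The bracket tends to $5/2$ as $|y|\to\infty$. Since $\varphi$ is positive and continuous, there is a constant $G\ge1$ such that $\mathcal L_v\Psi\ge s^{-\beta-3/2}(\psi-G\varphi)(y)$ for both values of $v$.

Let $\mu=\sqrt{s_0}/(4G)$. For $s\ge s_0$, define

$$F^\pm=(1\mp2G\mu s^{-1/2})\,\Phi\pm\mu\Psi .$$

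The coefficient of $\Phi$ lies in $[1/2,3/2]$, and

$$\mathcal L_vF^\pm=(1\mp2G\mu s^{-1/2})\,\mathcal L_v\Phi\pm\mu\bigl(Gs^{-3/2}\Phi+\mathcal L_v\Psi\bigr).$$

Therefore

$$
\mathcal L_{v^*(y)}F^+\ge\mu s^{-\beta-3/2}\psi(y),\qquad
\mathcal L_vF^-\le-\mu s^{-\beta-3/2}\psi(y)\quad\text{for both }v.\tag{5}
$$

We now pass to discrete time. Let $\Delta$ be an increment with parameter $v$. For $F=F^\pm$ and $s\ge s_0+1$, we claim that

$$\bigl|F(x,s)-\mathbb EF(x+\Delta,s-1)-\mathcal L_vF(x,s)\bigr|\le C_1s^{-\beta-3/2}\psi(y),\tag{6}$$

where $C_1$ does not depend on $s_0$.

The function $\partial_x^2F$ is locally Lipschitz. So Taylor's formula bounds the left side by a constant times the essential supremum of $|\partial_s^2F|+|\partial_s\partial_x^2F|+|\partial_x^3F|$ on $[x-1,x+1]\times[s-1,s]$. For $g\in\{\varphi,\psi\}$ and $0\le k\le3$, we have $(1+|y|)^k|g^{(k)}(y)|\le C\psi(y)$ almost everywhere. Also, the value of $\psi$ changes by at most a constant factor on this rectangle. Hence a term $s^{-\gamma}g(y)$ contributes at most $Cs^{-\gamma-3/2}\psi(y)$. The terms of $F$ have either $\gamma=\beta$ and coefficient $1$, or $\gamma=\beta+1/2$ and a coefficient of absolute value at most $\sqrt{s_0}\le\sqrt s$. This proves (6).

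Take $s_0$ large enough that $\mu\ge C_1$. By (5) and (6), $F^-(W_t,N-t+s_0)$ is a submartingale for every controlled walk. Likewise, $F^+(W_t,N-t+s_0)$ is a supermartingale for the walk in (b).

For (a), we have $F^-(0,N+s_0)\ge\frac34(N+s_0)^{-\beta}$. Since $\varphi/\psi\to0$ at infinity, there is a constant $R$ such that

$$
F^-(x,s_0)=s_0^{-\beta}\Bigl(\tfrac32\varphi-\tfrac1{4G}\psi\Bigr)(x/\sqrt{s_0})\le\tfrac32s_0^{-\beta}\,\mathbf 1_{\{|x|\le R\sqrt{s_0}\}}.
$$

Taking expectations gives (a). For (b), use $F^+\ge\mu\Psi$ at time $N-h$, together with $F^+(0,N+s_0)\le2N^{-\beta}$. ∎

### Step 3: The types

For $v\in\{v_-,v_+\}$ and $\zeta,\eta\in\{-\frac12,\frac12\}$, define a type under which $(\omega_1,\omega_2)$, $(\omega_3,\omega_4)$ and $\omega_5$ are independent. The two pairs have the following laws.

| | 11 | 00 | 10 | 01 |
|---|---|---|---|---|
| $(\omega_1,\omega_2)$ | $v/2$ | $v/2$ | $(1-v)(1+\zeta)/2$ | $(1-v)(1-\zeta)/2$ |
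| $(\omega_3,\omega_4)$ | $(1+\eta)/4$ | $(1-\eta)/4$ | $1/4$ | $1/4$ |

Let $\Pr(\omega_5=1)=\frac12-\frac{v_-}{16}$. These types form a strictly positive set $\Pi$ of size at most eight. Under each type,

$$\Pr(f=0)=\Bigl(\frac12+\frac{v_-}{16}\Bigr)\Bigl(1-\frac v4\Bigr)\le\frac12-\frac{v_-}{16}.$$

So under every strategy, except with probability $\exp(-\Omega(n))$, the majority rejects premise 5 and accepts the conclusion. Outside this exceptional event, a paradox occurs exactly when the outcomes on premises 1–4 are not all equal. Define

$$
\begin{aligned}
W_t&=S_t(1)+S_t(2),& D_t&=S_t(1)-S_t(2),\\
Y_t&=S_t(3)+S_t(4),& U_t&=S_t(3)-S_t(4).
\end{aligned}
$$

All four processes have increments in $\{-1,0,1\}$. The process $W$ is a controlled walk, $D$ has drift $(1-v)\zeta$, and $Y$ has drift $\eta/2$. The process $U$ is a symmetric random walk whose law does not depend on the strategy.

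### Step 4: The lower bound

Fix a deterministic strategy with values in $\Pi$. We may generate the votes by first sampling the whole walk $U$ and then sampling the rest of each vote in turn. Because the blocks of a type are independent, $W$ remains a controlled walk after conditioning on $U$.

With constant probability, $|U_n|\ge\sqrt n$. Condition on such a walk $U$, and let $h=\lfloor\sqrt n/2\rfloor$. By Lemma 8(a), with $s_0=h$ and $N=n-h$, the event $|W_{n-h}|\le R\sqrt h$ has conditional probability at least $\frac12(h/n)^\beta$.

Fix a history of $n-h$ votes in this event, and suppose that $Y_{n-h}\ge0$. Then $Y_n+|U_n|\ge\sqrt n-h>0$, so premise 3 or premise 4 is accepted. By Lemma 5 in dimension one, $W_n<0$ with conditional probability at least $c$. In that case premise 1 or premise 2 is rejected. The case $Y_{n-h}<0$ is symmetric. Hence

$$\mathrm{ADP}^{\min}(n)\ge c\,(h/n)^\beta-\exp(-\Omega(n))=\Omega(n^{-\beta/2}).$$

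### Step 5: The upper bound

Let $s_0=\sqrt n$, $t_0=n-\lceil n^{3/4}\rceil$ and $h_j=\lceil4(j+4)\sqrt n\rceil$. We use the convention $\operatorname{sign}0=1$. The adversary chooses the three parameters as follows.

1. She chooses $v$ as in Lemma 8(b), with $N=n$.
2. She chooses $\zeta=-\frac12\operatorname{sign}D_t$ after time $t$.
3. She initially uses $\eta=0$, by mixing $\pm\frac12$ equally. At time $t_0$ she computes $J=\lfloor(|Y_{t_0}|+|U_{t_0}|)/\sqrt n\rfloor$ and $h=h_J$, and gives up on steering $Y$ if $h>n-t_0$. Otherwise, at time $n-h$ she sets $\chi=\operatorname{sign}W_{n-h}$ and switches to $\eta=\chi/2$.

Hoeffding's inequality gives $\Pr(J\ge j)\le Ce^{-cj^2}$. In particular, she gives up with probability $\exp(-\Omega(\sqrt n))$. If she does not give up, the first four premises all have sign $\chi$ provided that

$$\chi Y_n>|U_n|,\qquad|D_n|<n^{1/4},\qquad\chi W_n>n^{1/4}.\tag{7}$$

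*First condition.* Except with probability $\exp(-\Omega(n^{1/4}))$, the martingale parts of $Y$ and $U$ each change by at most $\sqrt n$ between times $t_0$ and $n$. In that case,

$$\chi Y_n-|U_n|\ge h/4-(J+1)\sqrt n-2\sqrt n>0 .$$

*Second condition.* If $D_t\ne0$, the conditional expectation of $2^{|D_{t+1}|}$ is

$$\Bigl(1-\frac{1-v}8\Bigr)2^{|D_t|}\le\frac{15}{16}\,2^{|D_t|}.$$

If $D_t=0$, it is at most $2$. By induction, $\mathbb E\,2^{|D_n|}\le32$. So the second condition fails with probability $\exp(-\Omega(n^{1/4}))$.

*Third condition.* Condition on a history up to time $n-h_j$ with $J=j$ and $W_{n-h_j}=x$. Since $n^{1/4}\le\sqrt{h_j}$, the Azuma–Hoeffding inequality bounds the probability of failure by

$$\exp\left(-\frac{(|x|-\sqrt{h_j})_+^2}{2h_j}\right)\le C\psi\!\left(\frac x{\sqrt{h_j}}\right)\le C\psi\!\left(\frac x{\sqrt{h_j+s_0}}\right).$$

The choice of $v$ depends only on $W$ and on the time. Up to time $t_0$, the pairs $(\omega_3,\omega_4)$ are i.i.d. and independent of the first two premises. Hence $J$ is independent of the process $W$. Since $h_j+s_0\le C(j+1)\sqrt n$, Lemma 8(b) bounds the total contribution of the third condition by

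$$
C\sum_{j:\,h_j\le n-t_0}\Pr(J=j)\;\mathbb E\,\psi\!\left(\frac{W_{n-h_j}}{\sqrt{h_j+s_0}}\right)
\le Cn^{-\beta/2}\sum_{j\ge0}e^{-cj^2}(j+1)^{\beta+1/2}=O(n^{-\beta/2}).
$$

Thus (7) holds with probability $1-O(n^{-\beta/2})$. Together with Step 4, this gives $\mathrm{ADP}^{\min}(n)=\Theta(n^{-\beta/2})=\Theta(n^{-\alpha})$. The instance therefore lies in the polynomial case of Theorem 1, so $\mathrm{DP}^{\min}(n)=\Theta(1)$. ∎
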